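\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\SSS{\mathbb{S}}
\def\cH{\mathcal{H}}\def\cB{\mathcal{B}}\def\cL{\mathcal{L}}\def\cO{\mathcal{O}}
\def\bb{\mathbf{b}}\def\gb{\mathbf{g}}\def\ub{\mathbf{u}}\def\wb{\mathbf{w}}
\def\xb{\mathbf{x}}\def\yb{\mathbf{y}}\def\zb{\mathbf{z}}
\def\Ib{\mathbf{I}}\def\Jb{\mathbf{J}}\def\Kb{\mathbf{K}}\def\Vb{\mathbf{V}}
\def\Wb{\mathbf{W}}\def\Yb{\mathbf{Y}}
\def\bLam{\bm{\Lambda}}\def\bphi{\bm{\phi}}
\def\ind{\mathbf{1}}\def\poly{\mathrm{poly}}
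\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\huge A Short Proof of the Spectral Bias of\\ Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral bias is the tendency of a neural network to fit the simple components of a target before the complicated ones. Cao, Fang, Wu, Zhou and Gu made this precise for two-layer ReLU networks: whatever the labels, gradient descent reduces the residual along the leading eigenfunctions of the neural tangent kernel at a rate set by their eigenvalues. Their proof rests on perturbation bounds for spectral projections and on a collection of estimates for deep random networks. In this paper, we give a short proof whose only probabilistic tool is Bernstein's inequality in Hilbert space. Spectral perturbation theory is replaced by an exact identity for the action of the Gram matrix on the sampled eigenfunctions, and the network estimates are replaced by an inequality for a single neuron. The resulting theorem is stronger. It needs no eigengap and no assumed bound on the eigenfunctions, and it controls each component of the residual from both sides.
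\end{abstract}

\section{Introduction}

Neural networks trained by gradient descent are observed to learn low frequencies earlier than high ones \citep{rahaman2019,xu2019}. This \textit{spectral bias} has a natural explanation in terms of the \textit{neural tangent kernel} (NTK) of \citet{jacot2018}. With infinite width and infinitely many samples, a gradient step of unit size multiplies the component of the residual along the $j$-th eigenfunction of the NTK by $1-\lambda_j$, where $\lambda_j$ is the eigenvalue.

The main theorem of \citet[Theorem~4.2]{cao2019} carries this picture over to finite networks and finite samples. Three features make it more than a routine limit statement. The labels are arbitrary, the required sample size does not grow with the training time, and the required width does not grow polynomially with the sample size. The original proof follows the residual inside and outside the leading eigenspace of the NTK Gram matrix, and then compares that random subspace with the span of the sampled eigenfunctions. It uses eleven lemmas, six of which are quoted wholly or in part from other papers.

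We show that the two subspaces never have to be compared. Let $\Kb=SS^*$ be the normalized Gram matrix, factored through the feature space of the kernel. Let $\Vb$ hold the sampled eigenfunctions and $\bLam$ their eigenvalues. Then
\begin{equation}\label{eq:intro}
\Vb^\top\Kb=\bLam\Vb^\top+DS^*,
\end{equation}
where $D$ is a centered average of independent rank-one operators, and is therefore small. The factor $S^*$ turns a residual into a gradient, and the squared norms of the gradients are summable along kernel gradient descent. Hence the errors caused by the last term of \eqref{eq:intro} stay small for all time.

The paper makes three contributions.
\begin{enumerate}[leftmargin=*]
\item We deduce from \eqref{eq:intro} and the Cauchy--Schwarz inequality that kernel gradient descent on a finite sample learns each leading eigenfunction at its own rate. No eigenvalue or eigenvector of $\Kb$ is matched with a population counterpart.
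\item We give a brief, self-contained proof that a ReLU network with both layers trained follows kernel gradient descent. It involves three averages over the initial neurons and one induction, with no union bound over samples, neurons or iterations.
\item Combining the two, we recover the theorem of \citet{cao2019} under weaker hypotheses and with a two-sided conclusion. The required width depends only on the training time, the accuracy and the confidence level.
\end{enumerate}

\section{Related Work}

The closest work is \citet{cao2019}, whose setting we adopt unchanged. Their proof takes its eigenspace comparison from \citet{su2019}, which in turn builds on \citet{rosasco2010}, and its network estimates from \citet{caogu2019} and \citet{allenzhu2019}. We use none of these results. The plan of first comparing the network with the linear iteration driven by the Gram matrix is that of \citet{arora2019} and \citet{su2019}, who train only the first layer. \citet{zhou2026} compare deep ReLU networks with kernel gradient descent, at a width polynomial in the input dimension.

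\citet{bowman2022a,bowman2022b} established spectral bias for the population residual, with two-sided bounds and no eigengap. Their method of ``damped deviations'' is a variation-of-constants formula, and our equation \eqref{eq:unroll} is a discrete formula of the same kind. Their theorems concern gradient flow and twice differentiable activations, and the sample size they require grows with the training time, so they do not contain the result considered here. The NTK spectrum on the sphere is studied by \citet{bietti2019} and \citet{basri2019}, among others. We do not revisit that separate question.

Several of our ingredients are familiar. Sampling operators and Hilbert--Schmidt concentration are standard in learning theory \citep{smale2007,rosasco2010}. Measuring the invariance of a subspace by $\Kb\Vb-\Vb\bLam$ is classical \citep{davis1970}. Dissipation of the loss is combined with Cauchy--Schwarz in the analysis of lazy training \citep{chizat2019,boix2023}, and the latter paper also compares two kernel flows through factorizations of their kernels. Controlling activation changes by Gaussian anti-concentration and a threshold goes back to \citet{li2018}, \citet{du2019} and \citet{allenzhu2019}. Averaging the Jacobian along a gradient step follows \citet{oymak2019}. What we add is the pairing of \eqref{eq:intro} with dissipation, and the choice in \eqref{eq:neuron} of a threshold proportional to the outer weight, which lets both layers be handled at once.

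\section{Preliminaries}

This section fixes the network, the training procedure and the kernel.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|_2$ stands for the norm of a vector in a Hilbert space and for the operator norm, and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. The adjoint of an operator $S$ is $S^*$. The closed Euclidean ball with center $\Wb$ and radius $\omega$ is $\cB(\Wb,\omega)$. The notations $\tilde\cO$ and $\tilde\Omega$, which suppress logarithmic factors, appear only when we quote earlier results. Throughout, $\delta\in(0,1)$ is a failure probability, $\epsilon\in(0,1]$ is an accuracy, and
\[
\ell=\log(8/\delta).
\]

\subsection{Problem Setup}
The inputs $\xb_1,\ldots,\xb_n$ are drawn independently from an arbitrary distribution $\tau$ on the unit sphere $\SSS^d\subset\RR^{d+1}$, and the labels form a vector $\yb\in[-1,1]^n$. The network and its loss are
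\[
f_\Wb(\xb)=\sqrt m\,\Wb_2\,\sigma(\Wb_1\xb),\qquad
\cL(\Wb)=\frac1n\sum_{i=1}^n\big(y_i-\theta f_\Wb(\xb_i)\big)^2,
\]
where $\Wb_1\in\RR^{m\times(d+1)}$, $\Wb_2\in\RR^{1\times m}$, $\sigma(s)=\max\{s,0\}$, and $\theta>0$ is an output scale. Gradients are computed with $\sigma'(s)=\ind\{s>0\}$. The entries of $\Wb_1^{(0)}$ and $\Wb_2^{(0)}$ have laws $N(0,2/m)$ and $N(0,1/m)$ respectively, and are independent of each other and of the data. Both layers are trained:
\[
\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla\cL(\Wb^{(t)}),\qquad \eta=\frac{\gamma}{2m\theta^2},\qquad 0<\gamma\le1.
\]
The predictions at time $t$ are $\hat\yb^{(t)}=(\theta f_{\Wb^{(t)}}(\xb_i))_{i\in[n]}$.

\subsection{Neural Tangent Kernel}
We group the weights by neuron and regard $\Wb$ as the vector $m^{-1/2}(\zb_1,\ldots,\zb_m)$. Here $\zb_j=(a_j,\wb_j)$ consists of the $j$-th entry of $\sqrt m\,\Wb_2$ and the $j$-th row of $\sqrt m\,\Wb_1$. At initialization the $\zb_j$ are independent with law $\nu=N(0,1)\otimes N(\mathbf 0,2\Ib)$. For $\zb=(a,\wb)$ put
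\[
\gb(\zb,\xb)=\big(\sigma(\la\wb,\xb\ra),\ a\,\sigma'(\la\wb,\xb\ra)\,\xb\big)\in\RR^{d+2}.
\]
By the homogeneity of $\sigma$,
\begin{equation}\label{eq:grad}
f_\Wb(\xb)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\la\wb_j,\xb\ra),\qquad
\nabla_\Wb f_\Wb(\xb)=\big(\gb(\zb_1,\xb),\ldots,\gb(\zb_m,\xb)\big).
\end{equation}
The NTK is the limit of $m^{-1}\la\nabla_\Wb f_{\Wb^{(0)}}(\xb),\nabla_\Wb f_{\Wb^{(0)}}(\xb')\ra$ as $m\to\infty$, that is,
\[
\kappa(\xb,\xb')=\EE_{\zb\sim\nu}\la\gb(\zb,\xb),\gb(\zb,\xb')\ra=\la\psi(\xb),\psi(\xb')\ra,
\]
where $\psi(\xb)=\gb(\cdot,\xb)$ is an element of $\cH=L^2_\nu(\RR^{d+2};\RR^{d+2})$. On the sphere, $\kappa$ is continuous and $\kappa(\xb,\xb)=1+1/2$. Hence the normalized Gram matrix
\[
\Kb=n^{-1}\big(\kappa(\xb_i,\xb_{i'})\big)_{i,i'\in[n]}
\]
is positive semi-definite with trace $3/2$. In particular, $\|\Ib-\gamma\Kb\|_2\le1$.

\subsection{Integral Operator}
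The operator $L_\kappa f(\xb)=\int\kappa(\xb,\xb')f(\xb')\,d\tau(\xb')$ on $L^2_\tau(\SSS^d)$ is likewise positive semi-definite with trace $3/2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, and let $\phi_1,\phi_2,\ldots$ be corresponding orthonormal eigenfunctions, defined at every point by $\phi_j=\lambda_j^{-1}L_\kappa\phi_j$. For an index $r$ with $\lambda_r>0$, set
\[
\bLam_r=\mathrm{diag}(\lambda_1,\ldots,\lambda_r),\qquad
\Vb_r=n^{-1/2}\big(\phi_j(\xb_i)\big)_{i\in[n],\,j\in[r]}\in\RR^{n\times r}.
\]

\section{Main Results}

We first state the general theorem and derive the result of \citet{cao2019} from it. We then specialize to the uniform distribution.

\subsection{Convergence Analysis of Gradient Descent}

The coordinates of $\Vb_r^\top(\yb-\hat\yb^{(t)})$ record how much of each of the first $r$ eigenfunctions remains to be learned. The next theorem determines all of them.

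\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $T\ge1$, and suppose that
\begin{equation}\label{eq:conditions}
n\ge\frac{C\ell}{\epsilon^2\lambda_r^2},\qquad
\theta\le\frac{\epsilon}{C\sqrt\ell},\qquad
m\ge\frac{CT^8}{\theta^2\epsilon^6}.
\end{equation}
Then with probability at least $1-\delta$, for all $\yb\in[-1,1]^n$ and all $t=0,\ldots,T$,
\[
n^{-1/2}\big\|\Vb_r^\top(\yb-\hat\yb^{(t)})-(\Ib-\gamma\bLam_r)^t\,\Vb_r^\top\yb\big\|_2\le\epsilon.
\]
\end{theorem}

\begin{corollary}\label{cor:cao}
Take $\theta=\epsilon/(C\sqrt\ell)$ and $\eta=1/(2m\theta^2)$. If $n\ge C\ell\epsilon^{-2}\lambda_r^{-2}$ and $m\ge C^3\ell\,(T/\epsilon)^8$, then with probability at least $1-\delta$,
\[
n^{-1/2}\|\Vb_r^\top(\yb-\hat\yb^{(T)})\|_2\le|1-\lambda_r|^T\cdot n^{-1/2}\|\Vb_r^\top\yb\|_2+\epsilon.
\]
\end{corollary}

Theorem~4.2 of \citet{cao2019} is this bound with $2(1-\lambda_r)^T$ in place of $|1-\lambda_r|^T$, for $r=r_k$, the total multiplicity of the $k$ largest distinct eigenvalues. Its hypotheses are $|\phi_j|\le M$ for $j\in[r]$, the choices $\eta=\tilde\cO(m^{-1}\theta^{-2})$ and $\theta=\tilde\cO(\epsilon)$, and
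\[
n\ge\tilde\Omega\big(\epsilon^{-2}\max\{(\lambda_r-\lambda_{r+1})^{-2},M^4r^2\}\big),\qquad
m\ge\tilde\Omega\big(\poly(T,\lambda_r^{-1},\epsilon^{-1})\big).
\]
Since $\lambda_r\ge\lambda_r-\lambda_{r+1}$, Corollary~\ref{cor:cao} contains that theorem. It also dispenses with the eigengap, the term $M^4r^2$, the factor $2$, and the dependence of the width on $\lambda_r$. Moreover, Theorem~\ref{thm:main} shows that, up to the error $\epsilon$, the $j$-th component decays no faster than $|1-\gamma\lambda_j|^t$. A lower bound of this kind is needed to conclude that components with small eigenvalues really are learned later.

\begin{remark}
Two points concern how the original statement is to be read. First, its conditions on $\eta$ and $\theta$ specify choices of these parameters, since the rate $1-\lambda_r$ cannot hold for arbitrarily small steps. Theorem~\ref{thm:main} covers all smaller values of both, with the corresponding rate and width. Second, our absolute value matters only if $\lambda_r>1$, which forces $r=1$, and there it cannot be omitted. If $\tau$ is a point mass, then $\lambda_1=3/2$, and for $T=1$ and $y_i\equiv1$ the bound without the absolute value would have right-hand side $\epsilon-1$.
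\end{remark}

\subsection{Convergence for Uniformly Distributed Data}

Suppose that $\tau$ is uniform on $\SSS^d$. Since $\kappa(\xb,\xb')$ depends only on $\la\xb,\xb'\ra$, the Funk--Hecke formula shows that the spherical harmonics of degree $k$ are eigenfunctions of $L_\kappa$ with a common eigenvalue $\mu_k$ \citep[see][]{bietti2019}. Let $\{Y_{k,j}\}_j$ be an orthonormal basis of these harmonics, and set $\Yb_k=n^{-1/2}(Y_{k,j}(\xb_i))_{i,j}$.

\begin{corollary}\label{cor:sphere}
Let $0<\mu\le\lambda_1$, and assume \eqref{eq:conditions} with $\mu$ in place of $\lambda_r$. With probability at least $1-\delta$, for every degree $k$ with $\mu_k\ge\mu$ and all $t=0,\ldots,T$,
\[
n^{-1/2}\big\|\Yb_k^\top(\yb-\hat\yb^{(t)})-(1-\gamma\mu_k)^t\,\Yb_k^\top\yb\big\|_2\le\epsilon.
\]
\end{corollary}

\section{Conclusion}

The spectral bias of two-layer ReLU networks in the kernel regime follows from two independent estimates, one for the finite sample and one for the finite width. Each reduces to the concentration of averages of independent vectors, and neither requires locating an eigenspace of the Gram matrix. We have favored a short argument over sharp exponents, and do not claim that the width $(T/\epsilon)^8$ is optimal.

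\appendix

\section{Appendix A: A Review on Bernstein's Inequality}

We use the following inequality of \citet{pinelis1986}; see also \citet[Section~3.3]{yurinsky1995}. Let $X_1,\ldots,X_N$ be independent centered random vectors in a separable Hilbert space, with $\EE\|X_i\|_2^p\le\frac12p!\,v\,b^{p-2}$ for all integers $p\ge2$. Then for $s>0$,
\[
\PP\bigg(\Big\|\frac1N\sum_{i=1}^NX_i\Big\|_2\ge s\bigg)\le2\exp\Big(-\frac{Ns^2}{2(v+bs)}\Big).
\]
Now let $\xi_1,\ldots,\xi_N$ be independent copies of a vector $\xi$ with $\EE\|\xi\|_2^p\le p!\,B^p$ for all integers $p\ge2$. Since $\EE\|\xi-\EE\xi\|_2^p\le2^p\,\EE\|\xi\|_2^p$, we may take $v=8B^2$ and $b=2B$. If $N\ge\ell$, the exponent at $s=7B\sqrt{\ell/N}$ is at most $-49\ell/44$, so
\begin{equation}\label{eq:bernstein}
\Big\|\frac1N\sum_{i=1}^N\xi_i-\EE\xi\Big\|_2\le7B\sqrt{\frac\ell N}\qquad\text{with probability at least }1-\delta/4.
\end{equation}

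\section{Appendix B: Proof of Main Results}

From now on we abbreviate $\Vb=\Vb_r$ and $\bLam=\bLam_r$, and we normalize the labels and residuals as
\[
\bar\yb=n^{-1/2}\yb,\qquad\ub^{(t)}=n^{-1/2}(\yb-\hat\yb^{(t)}).
\]
Note that $\|\bar\yb\|_2\le1$.

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma accounts for the finite sample. It does not involve the network, and it holds for all times.

\begin{lemma}\label{lem:sample}
Let $n\ge\ell$ and $\rho=11\lambda_r^{-1}\sqrt{\ell/n}$. With probability at least $1-\delta/4$ over the inputs,
\[
\|\Vb^\top\Vb-\Ib\|_2\le\rho,\qquad
\sup_{t\ge0}\big\|\Vb^\top(\Ib-\gamma\Kb)^t-(\Ib-\gamma\bLam)^t\Vb^\top\big\|_2\le2\rho.
\]
\end{lemma}

The second lemma accounts for the finite width. It does not involve the eigenfunctions.

\begin{lemma}\label{lem:width}
Fix any inputs on $\SSS^d$, and let $\theta$ and $m$ satisfy \eqref{eq:conditions} with $C$ large enough. With probability at least $1-3\delta/4$ over the initialization, for all $\yb\in[-1,1]^n$ and $t=0,\ldots,T$,
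\[
\|\ub^{(t)}-(\Ib-\gamma\Kb)^t\bar\yb\|_2\le\epsilon/2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $C\ge88^2$, the first condition in \eqref{eq:conditions} gives $\rho\le\epsilon/8$, and also $n\ge\ell$ because $\lambda_r\le3/2$. The initialization is independent of the inputs, so the conclusions of both lemmas hold with probability at least $1-\delta$. In that case $\|\Vb\|_2\le\sqrt{1+\rho}\le3/2$, and
\[
\big\|\Vb^\top\ub^{(t)}-(\Ib-\gamma\bLam)^t\Vb^\top\bar\yb\big\|_2
\le\|\Vb\|_2\,\big\|\ub^{(t)}-(\Ib-\gamma\Kb)^t\bar\yb\big\|_2+2\rho\|\bar\yb\|_2
\le\frac{3\epsilon}4+\frac\epsilon4.\qedhere
\]
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:cao} and \ref{cor:sphere}}

\begin{proof}
Corollary~\ref{cor:cao} follows from Theorem~\ref{thm:main} with $\gamma=1$ once we know that $\|\Ib-\bLam\|_2=|1-\lambda_r|$. This is trivial for $r=1$. For $r\ge2$, the trace bound $\lambda_1+\lambda_r\le3/2$ gives $\lambda_r-1\le1-\lambda_j\le1-\lambda_r$ for all $j\in[r]$.

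For Corollary~\ref{cor:sphere}, take the $Y_{k,j}$ as eigenfunctions and let $r$ be the number of eigenvalues that are at least $\mu$. Each vector to be bounded is a block of coordinates of the vector in Theorem~\ref{thm:main}.
\end{proof}

\section{Appendix C: Proof of Lemmas in Appendix B}

\subsection{Proof of Lemma~\ref{lem:sample}}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\bphi=(\phi_1,\ldots,\phi_r)^\top$, and define $S:\cH\to\RR^n$ and $A:\cH\to\RR^r$ by
\[
Sh=n^{-1/2}\big(\la\psi(\xb_i),h\ra\big)_{i\in[n]},\qquad
Ah=\int\bphi(\xb)\,\la\psi(\xb),h\ra\,d\tau(\xb).
\]
Then $SS^*=\Kb$, and the eigenvalue equations read $A\psi(\xb)=\bLam\bphi(\xb)$. Evaluating this relation at the inputs, and integrating it against $\bphi(\xb)^\top$, gives respectively
\begin{equation}\label{eq:A}
AS^*=\bLam\Vb^\top,\qquad AA^*=\bLam.
\end{equation}
The second identity shows that $\|\bLam^{-1}A\|_2=\lambda_r^{-1/2}$, and hence $\|\bphi(\xb)\|_2\le\lambda_r^{-1/2}\|\psi(\xb)\|_2$.

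The operator $\Vb^\top S$ is the average of the $n$ independent rank-one operators $h\mapsto\bphi(\xb_i)\la\psi(\xb_i),h\ra$. Each has mean $A$ and Hilbert--Schmidt norm $\|\bphi(\xb_i)\|_2\|\psi(\xb_i)\|_2\le\frac32\lambda_r^{-1/2}$. By \eqref{eq:bernstein}, with probability at least $1-\delta/4$,
\[
\Vb^\top S=A+D,\qquad\|D\|_2\le\|D\|_F\le\rho\sqrt{\lambda_r}.
\]
Multiply this identity on the right by $A^*\bLam^{-1}$, and separately by $S^*$. By \eqref{eq:A}, we obtain
\begin{equation}\label{eq:key}
\Vb^\top\Vb=\Ib+DA^*\bLam^{-1},\qquad\Vb^\top\Kb=\bLam\Vb^\top+DS^*.
\end{equation}
The first identity gives $\|\Vb^\top\Vb-\Ib\|_2\le\rho$.

Now let $\bb_0\in\RR^n$ be a unit vector and $\bb_s=(\Ib-\gamma\Kb)^s\bb_0$. The second identity in \eqref{eq:key} gives $\Vb^\top\bb_{s+1}=(\Ib-\gamma\bLam)\Vb^\top\bb_s-\gamma DS^*\bb_s$, so
\begin{equation}\label{eq:unroll}
\Vb^\top\bb_t-(\Ib-\gamma\bLam)^t\Vb^\top\bb_0=-\gamma\sum_{s=0}^{t-1}(\Ib-\gamma\bLam)^{t-1-s}DS^*\bb_s.
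\end{equation}
The spectra of $\gamma\bLam$ and $\gamma\Kb$ lie in $[0,3/2]$, where $(1-x)^2\le1-x/2$. Therefore
\[
\|\Ib-\gamma\bLam\|_2^2\le1-\frac{\gamma\lambda_r}2,\qquad
\|\bb_{s+1}\|_2^2\le\|\bb_s\|_2^2-\frac\gamma2\|S^*\bb_s\|_2^2.
\]
The first bound yields $\sum_{s\ge0}\|\Ib-\gamma\bLam\|_2^{2s}\le2/(\gamma\lambda_r)$, and the second telescopes to $\sum_{s\ge0}\|S^*\bb_s\|_2^2\le2/\gamma$. By Cauchy--Schwarz, the norm of \eqref{eq:unroll} is at most
\[
\gamma\cdot\rho\sqrt{\lambda_r}\cdot\sqrt{\frac2{\gamma\lambda_r}}\cdot\sqrt{\frac2\gamma}=2\rho.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:width}}

Let $\Jb(\Wb)$ be the matrix whose $i$-th row is $(mn)^{-1/2}\nabla_\Wb f_\Wb(\xb_i)^\top$. The next lemma collects all that we need from the initialization. Its event does not depend on the labels.

\begin{lemma}\label{lem:init}
Fix any inputs on $\SSS^d$. Let $0<\beta\le1/10$ and $42\sqrt{\ell/m}\le\beta^2$. With probability at least $1-3\delta/4$, we have $n^{-1/2}\|\hat\yb^{(0)}\|_2\le42\,\theta\sqrt\ell$, and for all $\Wb,\Wb'\in\cB(\Wb^{(0)},\beta^3)$,
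\[
\|\Jb(\Wb)\|_2\le2,\qquad\|\Jb(\Wb')\Jb(\Wb)^\top-\Kb\|_2\le17\beta.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Set $\beta=\epsilon/(136T)$. For a large enough absolute constant $C$, \eqref{eq:conditions} gives
\[
42\,\theta\sqrt\ell\le\frac\epsilon4,\qquad\frac4{\theta\sqrt m}\le\frac{\beta^3}T.
\]
Multiplying these two inequalities shows that $42\sqrt{\ell/m}\le\beta^2$, so Lemma~\ref{lem:init} applies. On its event, we prove by induction that for $t=0,\ldots,T$,
\begin{equation}\label{eq:induction}
\|\Wb^{(t)}-\Wb^{(0)}\|_2\le\frac{t\beta^3}T,\qquad
\|\ub^{(t)}-(\Ib-\gamma\Kb)^t\bar\yb\|_2\le\frac\epsilon4+\frac{t\epsilon}{4T}.
\end{equation}
The case $t=0$ is the bound on $\hat\yb^{(0)}$. Assume \eqref{eq:induction} for some $t<T$. Since $\|\Ib-\gamma\Kb\|_2\le1$, we have $\|\ub^{(t)}\|_2\le2$. The gradient step is
\[
\Wb^{(t+1)}-\Wb^{(t)}=\frac\gamma{\theta\sqrt m}\,\Jb(\Wb^{(t)})^\top\ub^{(t)},
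\]
which has norm at most $4/(\theta\sqrt m)\le\beta^3/T$. This proves the first bound at $t+1$. It also shows that the segment $\Wb(s)=(1-s)\Wb^{(t)}+s\Wb^{(t+1)}$, $s\in[0,1]$, lies in $\cB(\Wb^{(0)},\beta^3)$.

Along this segment each $\la\wb_j,\xb_i\ra$ is affine in $s$. Either it vanishes at most once, or it vanishes identically, in which case neuron $j$ contributes zero both to $f_{\Wb(s)}(\xb_i)$ and to the derivative in $s$ computed from \eqref{eq:grad}. Thus the continuous, piecewise polynomial function $s\mapsto f_{\Wb(s)}(\xb_i)$ obeys the chain rule at all but finitely many points. Integrating,
\begin{align*}
\ub^{(t+1)}&=\ub^{(t)}-\theta\sqrt m\int_0^1\Jb(\Wb(s))\,(\Wb^{(t+1)}-\Wb^{(t)})\,ds\\
&=(\Ib-\gamma\Kb)\ub^{(t)}-\gamma\int_0^1\big[\Jb(\Wb(s))\Jb(\Wb^{(t)})^\top-\Kb\big]\ub^{(t)}\,ds.
\end{align*}
The last term has norm at most $34\beta=\epsilon/(4T)$. Together with $\|\Ib-\gamma\Kb\|_2\le1$, this proves the second bound at $t+1$.
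\end{proof}

\section{Appendix D: Proof of the Lemma in Appendix C}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
We start with a deterministic inequality. For all $\zb=(a,\wb)$, $\zb'=(a',\wb')$ and $\xb\in\SSS^d$,
\begin{equation}\label{eq:neuron}
\|\gb(\zb',\xb)-\gb(\zb,\xb)\|_2\le2\beta^{-2}\|\zb'-\zb\|_2+|a|\cdot\ind\{|\la\wb,\xb\ra|\le\beta^2|a|\}.
\end{equation}
To see this, put $q=\la\wb,\xb\ra$ and $q'=\la\wb',\xb\ra$, and write the difference as
\[
\big(\sigma(q')-\sigma(q),\ (a'-a)\sigma'(q')\xb\big)+\big(0,\ a(\sigma'(q')-\sigma'(q))\xb\big).
\]
The first vector has norm at most $\|\zb'-\zb\|_2$. The second has norm at most $|a|$, and it vanishes unless $|q|\le|q'-q|\le\|\zb'-\zb\|_2$. If it does not vanish and the indicator in \eqref{eq:neuron} is zero, then $|a|<\beta^{-2}|q|\le\beta^{-2}\|\zb'-\zb\|_2$. This proves \eqref{eq:neuron}.

Next consider a matrix, a vector and a scalar attached to one neuron:
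\begin{align*}
G(\zb)&=n^{-1}\big(\la\gb(\zb,\xb_i),\gb(\zb,\xb_{i'})\ra\big)_{i,i'\in[n]},\\
F(\zb)&=n^{-1/2}\big(a\,\sigma(\la\wb,\xb_i\ra)\big)_{i\in[n]},\\
R(\zb)&=n^{-1}\textstyle\sum_{i=1}^n a^2\,\ind\{|\la\wb,\xb_i\ra|\le\beta^2|a|\}.
\end{align*}
For $\zb\sim\nu$ we have $\EE G=\Kb$ and $\EE F=\mathbf 0$. Each $\la\wb,\xb_i\ra\sim N(0,2)$ is independent of $a$ and has density at most $1/(2\sqrt\pi)$, so $\EE R\le\beta^2\,\EE|a|^3/\sqrt\pi=2\sqrt2\,\beta^2/\pi\le\beta^2$. Each of $\|G\|_F$, $\|F\|_2$ and $R$ is at most
\[
Q=a^2+\frac1n\sum_{i=1}^n\la\wb,\xb_i\ra^2,
\]
where for the positive semi-definite matrix $G$ we used $\|G\|_F\le\mathrm{Tr}\,G$. By Minkowski's inequality, $\EE Q^p\le3^p\,\EE a^{2p}=3^p(2p-1)!!\le p!\,6^p$.

Let $\bar G$, $\bar F$ and $\bar R$ be the averages over the initial neurons $\zb_1^{(0)},\ldots,\zb_m^{(0)}$. Our hypothesis implies $m\ge\ell$, so three applications of \eqref{eq:bernstein} with $B=6$ show that, with probability at least $1-3\delta/4$,
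\[
\|\bar G-\Kb\|_F\le\beta^2,\qquad\|\bar F\|_2\le42\sqrt{\ell/m},\qquad\bar R\le2\beta^2.
\]
By \eqref{eq:grad}, $n^{-1/2}\hat\yb^{(0)}=\theta\sqrt m\,\bar F$, which gives the bound on $\hat\yb^{(0)}$. Also $\Jb_0=\Jb(\Wb^{(0)})$ satisfies $\Jb_0\Jb_0^\top=\bar G$, so $\|\Jb_0\|_2\le(3/2+\beta^2)^{1/2}\le3/2$.

Finally, let $\Wb=m^{-1/2}(\zb_1,\ldots,\zb_m)\in\cB(\Wb^{(0)},\beta^3)$. Apply \eqref{eq:neuron} with $\zb=\zb_j^{(0)}$, $\zb'=\zb_j$ and $\xb=\xb_i$, and take the root mean square over $i$ and $j$. This gives
\[
\|\Jb(\Wb)-\Jb_0\|_F\le2\beta^{-2}\|\Wb-\Wb^{(0)}\|_2+\bar R^{1/2}\le(2+\sqrt2)\beta\le4\beta.
\]
Hence $\|\Jb(\Wb)\|_2\le2$. For $\Wb'$ in the same ball,
\[
\Jb(\Wb')\Jb(\Wb)^\top-\Kb=(\Jb(\Wb')-\Jb_0)\Jb(\Wb)^\top+\Jb_0(\Jb(\Wb)-\Jb_0)^\top+(\bar G-\Kb)
\]
has norm at most $8\beta+8\beta+\beta^2\le17\beta$.
\end{proof}

\end{document}
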